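# Convergence and Divergence of Agents' Learning in Macroeconomic Models with Trends

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies least-squares learning in linear forward-looking models whose regressors are exogenous and follow a Gaussian vector autoregression with stable roots and roots at one. Polynomial trends, integration of any order and cointegration are allowed. Whenever learning is polynomially slower than $1/\sqrt t$, we determine its exact almost sure exponent. With trends, the usual eigenvalues give neither this exponent nor its sign: every trending process of this kind makes learning diverge in some determinate, E-stable and correctly specified model. In the hyperinflation model with a drifting random walk for the money supply, forecasts converge if and only if the coupling between prices and expectations is below $3/4$. Convergence for all money supplies in the class holds if and only if the coupling is at most $1/2$. Polynomial discounting of old data does not in general restore convergence, but a larger step does. The lower bounds hold for every initial value if prices are subject to a nondegenerate independent shock, and for almost every initial value otherwise.

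## 1 Introduction

A standard defence of rational expectations is that agents who run regressions will eventually acquire them. Their forecasts move prices, and prices move their estimates. When the data are stationary, the stability of this loop is decided by the eigenvalues of a single matrix, Bray and Savin (1986), Marcet and Sargent (1989). Let $\alpha$ be the largest real part of these eigenvalues. The equilibrium is called E-stable if $\alpha<0$, and this is the customary test of whether it can be learned, Evans and Honkapohja (2001).

The same number governs the speed. Building on Marcet and Sargent (1995), Johansson (1994) separates a first class of models, $\alpha<-1/2$, with the rate $1/\sqrt t$, from a second class, $-1/2<\alpha<0$, with the bound $t^{\alpha+\varepsilon}$. Slow learning is studied further in Ferrero (2007), Christopeit and Massmann (2018), and Christiano, Eichenbaum and Johannsen (2026). Johansson applies his theorem to the hyperinflation model of Cagan (1956), and finds that the effect of the coupling on learning is sensitive to the money supply model. His money supply is stationary, which money in a hyperinflation is not. We ask what becomes of the two classes when it trends.

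The closest earlier work is Zenner (1995), which gives sufficient conditions for consistency of least-squares learning that admit polynomial trends and unit roots. See also Fourgeaud, Gourieroux and Pradel (1986), and Evans and Honkapohja (1994). We claim no novelty for convergence under weak coupling. Failures of learning are known when agents regress prices on past prices, Bullard (1994), Grandmont (1998), Chatterji and Lobato (2015). There, beliefs alter the regressors. Here the regressors are exogenous, the regression is correctly specified, and the gain tends to zero.

Our main result identifies the exponent that replaces $\alpha$ when the regressors are a Gaussian autoregression with stable roots and roots at one. It is the Lyapunov exponent of a linear differential equation, and it depends on the trends only through their orders of growth (Theorem 1). We bound it from both sides for all such trends (Theorem 2), and compute it when deterministic trends dominate (Theorem 3). It follows that the boundary between the two classes, which under stationarity concerns only speed, is the exact boundary for convergence that is robust to trends.

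Section 2 presents the model. Section 3 states the results and applies them to the hyperinflation model, and Section 4 concludes. The assumptions and the longer proofs are in the appendices.

## 2 Model Set-Up

We begin with the leading case.

EXAMPLE—*Hyperinflation Model*

Let $m_t$ and $y_t$ be the logarithms of money and of the price level, and let $\hat y_{t+1}$ be the forecast made at time $t$. Up to a disturbance, money demand is $m_t-y_t=-\eta(\hat y_{t+1}-y_t)$ with $\eta>0$. Hence
$$y_t=\lambda\hat y_{t+1}+(1-\lambda)m_t+v_t,\qquad \lambda=\frac{\eta}{1+\eta}\in(0,1).\tag{1}$$
Following Johansson (1994), we call $\lambda$ the coupling. Let money grow at the mean rate $\mu$,
$$m_t=m_{t-1}+\mu+\sigma_uu_t,\qquad\sigma_u>0.\tag{2}$$
Under rational expectations $y_t=m_t+\eta\mu+v_t$. Agents who regress $y_t$ on $x_{t-1}=(1,m_{t-1})^T$ therefore use the correct specification. □

The general model is
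$$y_t=A\hat y_{t+1}+Bx_t+v_t,\qquad x_t=Fx_{t-1}+Gu_t,\tag{3}$$
where $y_t$ and $x_t$ are vectors, and $u$ and $v$ are independent Gaussian white noises. Constants and time trends are components of $x$. The agents forecast by $\hat y_{t+1}=\theta_{t-1}x_t$ and update by
$$\begin{aligned}\theta_t&=\theta_{t-1}+g\,t^{\kappa-1}(y_t-\theta_{t-1}x_{t-1})x_{t-1}^TS_t^{-1},\\ S_t&=S_{t-1}+t^{\kappa-1}x_{t-1}x_{t-1}^T.\end{aligned}\tag{4}$$
Ordinary least squares is $g=\kappa=1$. Taking $\kappa>1$ discounts old data, and taking $g>1$ enlarges the step. No projection facility is used.

The equilibrium $\theta_f$ solves $\theta_f=(A\theta_f+B)F$. The forecast differs from the rational one by
$$e_t=(\theta_{t-1}-\theta_f)x_t,$$
and the price differs from its equilibrium value by $Ae_t$. The usual stability index is
$$\alpha=\max_{a,\rho}\operatorname{Re}(a\rho)-1,$$
where $a$ and $\rho$ range over the eigenvalues of $A$ and $F$. In the example $\alpha=\lambda-1$, so every coupling is E-stable.

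The algorithm is unaffected by a linear change of the coordinates of $x$. We may thus take $F=\operatorname{diag}(F_1,F_2)$, where the $d\times d$ block $F_1$ has only the eigenvalue one and $F_2$ is stable. Either block may be absent.

A linear combination of the first $d$ coordinates has *order* $h$ if its second moment is of exact order $t^{2h}$. By Lemma 1 below, $2h$ is a nonnegative integer, and the combinations of order at most $h$, together with zero, form a subspace $\mathcal V_h$. We list each $h$ with multiplicity $\dim\mathcal V_h-\dim\mathcal V_{h-1/2}$, and call the resulting numbers $h_1\le\dots\le h_d$ the *orders of $x$*. Order zero occurs exactly when the regressors span a constant. In the example the orders are $(0,1)$ if $\mu\ne0$, and $(0,\frac12)$ if $\mu=0$.

## 3 Convergence Rate of Learning with Trends

The method of Ljung (1977) replaces sample moments by their limits. With a trend this averaging is not available, since the normalized regressors move on the same time scale as the estimates. They must be kept in the associated differential equation.

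Define a $d$-dimensional process $X$ from the orders. An integer order $j$ contributes the coordinate $r^j$. An order $j+\frac12$ of multiplicity $q$ contributes the coordinates
$$\int_0^r\frac{(r-s)^j}{j!}\,dW_i(s),\qquad i=1,\dots,q,$$
where $W_1,W_2,\dots$ are independent Brownian motions, the same for all $j$. Put
$$H=\operatorname{diag}(h_1,\dots,h_d),\qquad Q(r)=\int_0^rs^{\kappa-1}X(s)X(s)^Tds.$$
For a complex number $a$, the associated differential equation is
$$\dot\Psi=-(1-a)\,Q^{-1}\dot Q\,\Psi,\qquad\Psi(1)=I.\tag{5}$$
Here $\Psi$ describes the errors in the coefficients, and $r^H\Psi(r)$ describes their effect on forecasts. We show in Appendix B that
$$\chi(a)=\lim_{k\to\infty}\frac1k\log_2\big\|2^{kH}\Psi(2^k)\big\|\tag{6}$$
exists almost surely and is not random. It depends only on $a$, $\kappa$ and the orders. Finally, let
$$\alpha^*=\max\Big\{\max_a\chi\big(1-g(1-a)\big),\ \max_{a,\rho}\,g\kappa\big(\operatorname{Re}(a\rho)-1\big)\Big\},\tag{7}$$
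where $a$ ranges over the eigenvalues of $A$ and $\rho$ over those of $F_2$. The term of an absent block is omitted.

THEOREM 1

*Under the assumptions in Appendix A, almost surely,*
$$\limsup_{t\to\infty}\frac{\log|e_t|}{\log t}\le\max\{\alpha^*,-\tfrac12\},\qquad \limsup_{t\to\infty}\frac{\log|\theta_t-\theta_f|}{\log t}\le\max\{\alpha^*,-\tfrac12\}.$$
*If $\alpha^*>-1/2$, the first inequality is an equality, and so is the second if the regressors span a constant. In particular, learning converges if $\alpha^*<0$, and $e_t$ is unbounded if $\alpha^*>0$.* □

Proof: See Appendix B. □

The next theorem locates $\chi$ for arbitrary orders. Let
$$D=\sum_{i=1}^d(2h_i+\kappa),$$
which is the growth exponent of $\det Q$.

THEOREM 2

*Let $d\ge1$. If $\operatorname{Re}a\le1/2$, then $\chi(a)\le-\kappa/2$. If $\operatorname{Re}a\ge1/2$, then*
$$\frac Dd\Big(\operatorname{Re}a-\frac12\Big)-\frac\kappa2\ \le\ \chi(a)\ \le\ D\Big(\operatorname{Re}a-\frac12\Big)-\frac\kappa2.$$
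□

Proof: See Appendix C. □

Take $\kappa=1$. For a constant regressor alone, both bounds equal the classical exponent $\operatorname{Re}a-1$. As soon as one order is positive we have $D>d$, and the lower bound reaches zero before $\operatorname{Re}a$ reaches one.

When deterministic trends dominate, the exponent is explicit.

THEOREM 3

*Let the orders be $0,1,\dots,n$. Then $\chi(a)$ is the largest real part of a root of*
$$p_a(\beta)=a\prod_{j=0}^n(\beta-j)+(1-a)\prod_{j=0}^n(\beta+j+\kappa).\tag{8}$$
*For $n\ge1$ there is a critical coupling $\lambda_{n,\kappa}\in(\frac12,1)$ such that $\chi(\lambda)<0$ for $0<\lambda<\lambda_{n,\kappa}$, and $\chi(\lambda)>0$ for $\lambda_{n,\kappa}<\lambda<1$. It satisfies*
$$\lambda_{1,\kappa}=\frac{2\kappa+1}{2\kappa+2},\qquad\lambda_{2,1}=\frac{49-\sqrt{241}}{54}\approx0.620,$$
*and*
$$\lambda_{n,\kappa}<\lim_{\kappa'\to\infty}\lambda_{n,\kappa'}=\Big(1+\cos^{n+1}\frac{\pi}{n+1}\Big)^{-1}.\tag{9}$$
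□

Proof: See Appendix C. □

In parts (a) and (b) of the following corollary, $g=\kappa=1$ and $A$ has spectral radius less than one. The equilibrium is then both determinate and E-stable.

COROLLARY 1

*Under the assumptions in Appendix A, the following hold.*

*(a) For a given process $x$, we have $e_t\to0$ almost surely for every such $A$ if and only if $x$ has no positive order.*

*(b) For a given such $A$, we have $e_t\to0$ almost surely for every process $x$ if and only if all eigenvalues of $A$ have real part at most $1/2$.*

*(c) In any model (3) with $\alpha<0$, every $g\ge1/(2|\alpha|)$ gives $e_t=O(t^{-1/2+\varepsilon})$ almost surely, for all $\varepsilon>0$. In the first class, ordinary least squares therefore attains this bound.* □

Proof: In (a) and (b) the second term of (7) is negative. Without positive orders we have $d=D\le1$, and the first term, if present, is negative by Theorem 2. With a positive order, $\chi(\lambda)>0$ for $\frac12+\frac d{2D}<\lambda<1$. This proves (a).

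Sufficiency in (b) is the first claim of Theorem 2. For necessity, take regressors spanning $1,t,\dots,t^n$. Then $D/d=n+1$, so $\chi(a)>0$ for large $n$ whenever $\operatorname{Re}a>1/2$.

In (c) the arguments of $\chi$ in (7) have real part at most $1+g\alpha\le1/2$, and the second term is at most $g\kappa\alpha\le-1/2$. □

With stationary data, $g$ and $\kappa$ enter the exponent only through their product. With trends they are not interchangeable. For the orders $0,1,2$ and $g=1$, (9) shows that a coupling above $8/9$ gives divergence for every $\kappa$, whereas a large enough $g$ always gives convergence.

EXAMPLE—*Hyperinflation Model (cont'd)*

Let $\mu\neq0$ and $g=\kappa=1$. The polynomial (8) is
$$\beta^2+(3-4\lambda)\beta+2(1-\lambda).$$
For $|\lambda-\frac12|<\sqrt3/4$ its roots are $2\lambda-\frac32\pm i\omega$, where $\omega^2=4\lambda(1-\lambda)-\frac14$. The path of the forecast error can then be described.

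PROPOSITION 1

*In the model (1)–(2), let $\mu\ne0$, $g=\kappa=1$ and $\frac12<\lambda<\frac12+\frac{\sqrt3}4$, with shocks and initial values as in Appendix A. There are random variables $C>0$ and $\phi$ such that, almost surely,*
$$e_t=t^{2\lambda-3/2}\big(C\cos(\omega\ln t+\phi)+o(1)\big).$$
□

Proof: See Appendix C. □

With Theorems 1 and 3 this shows that $e_t\to0$ if and only if $\lambda<3/4$. At $\lambda=3/4$ the price swings around its rational value forever. Above $3/4$, both the pricing error and the estimates are unbounded. The condition $\lambda>3/4$ means $\eta>3$. For comparison, Cagan's monthly estimate for Germany exceeds 5.

The number $3/4$ has a simple explanation. A straight line fitted to a function $y$ on $(0,t)$ has the end value $\int_0^1(6s-2)\,y(ts)\,ds$. For $y(s)=\cos(\ln s/\sqrt2)$ this equals $\frac43y(t)$. Agents who fit a trend exaggerate this slow wave by a third, and a coupling of $3/4$ sustains it.

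More generally, let the $n$th difference of $m_t$ be a stable autoregression, and let the agents use a constant and the lags of money that form its state. The stable roots give negative terms in (7), so only the orders decide convergence. For ordinary least squares the theorems give the following.

| Money supply | Orders | Converges if | Diverges if |
|---|---|---|---|
| $n=0$ | $0$ | $\lambda<1$ | — |
| $n=1$, zero mean | $0,\frac12$ | $\lambda<2/3$ | $\lambda>5/6$ |
| $n=1$, nonzero mean | $0,1$ | $\lambda<3/4$ | $\lambda>3/4$ |
| $n=2$, zero mean | $0,\frac12,\frac32$ | $\lambda<4/7$ | $\lambda>5/7$ |
| $n=2$, nonzero mean | $0,1,2$ | $\lambda<\lambda_{2,1}$ | $\lambda>\lambda_{2,1}$ |

The example in Johansson (1994) has no constant. If its autoregressive root is set to one, the only order is $\frac12$ and the bounds of Theorem 2 coincide. The exponent of $e_t$ is then $2\lambda-\frac32$ for $\lambda>1/2$, in place of the value $\lambda-1$ that the stationary formula suggests. □

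## 4 Conclusions

For linear forward-looking models with Gaussian exogenous regressors, we have found the exponent that governs least-squares learning in the presence of roots at one. Models in the first class keep the bound $t^{-1/2+\varepsilon}$ for all the trends considered. If the coupling has an eigenvalue with real part above $1/2$, a trend of sufficiently high order makes learning diverge. In the hyperinflation model, steady money growth is enough once the coupling exceeds $3/4$.

Two questions are left open. When $d\ge2$ and some order is a half-integer, we have no closed form for $\chi$, and we have not shown that it changes sign only once between the bounds of Theorem 2. Models with lagged prices among the regressors are not covered.

## A Assumptions

1. The sequences $u_t\sim\mathcal N(0,I)$ and $v_t\sim\mathcal N(0,\Sigma_v)$ are i.i.d. and mutually independent, and $x_0$ is fixed.
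2. Every eigenvalue of $F$ equals one or has modulus less than one.
3. No nonzero linear combination of the components of $x_t$ tends to zero in mean square.
4. No product of an eigenvalue of $A$ and an eigenvalue of $F$ equals one. Thus $\theta_f$ exists and is unique.
5. We have $g>0$ and $\kappa\ge1$, and $S_0$ is positive definite. If $\Sigma_v$ is nonsingular, the initial values $(\theta_0,S_0)$ are arbitrary. If $\Sigma_v$ is singular, lower bounds and statements of nonconvergence are asserted for Lebesgue almost every $(\theta_0,S_0)$.

By Assumption 3, the limiting covariance $\Gamma$ of the stable block of $x$ is nonsingular.

## B Proof of Theorem 1

We compare the algorithm with (5) on each interval $T\le t\le2T$, where $T=2^k$. The transition matrices turn out to be exponentially small perturbations, in $k$, of a stationary sequence. This gives the upper bound. The lower bound follows from a perturbation theorem and the fact that the estimates have a density.

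Enlarge the probability space so that $u_t=W(t)-W(t-1)$ for a Brownian motion $W$ independent of $v$. We write $\tilde O(T^{-c})$ for a quantity that is almost surely $O(T^{-c+\varepsilon})$ for every $\varepsilon>0$. Constants $C$ and $c$ are positive and may depend on the sample path. Put
$$X_T(r)=T^{-H}X(Tr),\qquad Q_T(r)=T^{-\kappa}T^{-H}Q(Tr)T^{-H}.$$
These are the processes $X$ and $Q$ built from the Brownian motion $T^{-1/2}W(T\,\cdot)$. Brownian scaling is mixing, so any fixed functional of $X_{2^k}$ gives a stationary mixing sequence in $k$. If it is integrable, this sequence is $o(k)$ almost surely.

### The regressors

The normalization in the first lemma is of the kind used in Chan and Wei (1988) and Sims, Stock and Watson (1990).

LEMMA 1

*The orders are well defined, each integer order occurs at most once, and with each order $h\ge1$ the order $h-1$ also occurs. The coordinates of the first block $x^{(1)}$ can be chosen, and $X$ constructed from $W$, so that*
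$$\|T^{-H}x^{(1)}_t-X_T(r)\|_{L^2}=O(T^{-1/2})$$
*uniformly for $t\le2T$, $r\le2$ and $|t-rT|\le1$. The coefficient of each $u_s$ in $T^{-H}x^{(1)}_t$ is also uniformly $O(T^{-1/2})$.* □

Proof: Write $F_1=I+N$ with $N$ nilpotent, and let $G_1$ be the first block of $G$. For a row vector $c\ne0$,
$$cx_t^{(1)}=\sum_j\binom tj\,cN^jx_0^{(1)}+\sum_jcN^jG_1\sum_{s=1}^t\binom{t-s}ju_s.\tag{10}$$
Its order is the largest element of
$$\{j:cN^jx_0^{(1)}\ne0\}\cup\{j+\tfrac12:cN^jG_1\ne0\}.$$
This set is nonempty by Assumption 3. Hence each $\mathcal V_h$ is a subspace, and $c\mapsto cN$ lowers an order $h\ge1$ by exactly one.

The map $c\mapsto cN^jx_0^{(1)}$ embeds $\mathcal V_j/\mathcal V_{j-1/2}$ in $\mathbb R$. The map $c\mapsto cN^jG_1$ identifies $\mathcal V_{j+1/2}/\mathcal V_j$ with a space $E_j$ of row vectors, and $E_{j+1}\subset E_j$. Choose orthonormal rows $f_1,f_2,\dots$ so that each $E_j$ is spanned by an initial segment, and put $W_i=f_iW$.

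Now choose a basis in which an element of order $j$ has $cN^jx_0^{(1)}=j!$, and the elements of order $j+\frac12$ have $cN^jG_1=f_1,f_2,\dots$. For $t\le2T$, the leading term of (10) differs from the corresponding coordinate of $X(t)$ by $O(T^{h-1})$ in $L^2$, and the other terms are $O(T^{h-1/2})$. Since $X$ is $\frac12$-Hölder in $L^2$, the estimate follows. A coefficient of $u_s$ in (10) involves only indices $j\le h-\frac12$, which gives the last claim. □

LEMMA 2

*For every compact interval $I\subset(0,\infty)$ of positive length, the matrix $Q_I=\int_IXX^T$ is almost surely positive definite, and $\|Q_I^{-1}\|$ has moments of all orders.* □

Proof: Fix an integer $q>h_d$. Let $b_1,\dots,b_M$ be translates of a nonzero smooth function, with disjoint supports inside $I$, scaled so that the derivatives $b_l^{(q)}$ are orthonormal. These derivatives are orthogonal to the polynomial coordinates of $X$.

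Let $\gamma_l$ be the vector of inner products of $b_l^{(q)}$ with the random coordinates. Its entries are $\pm\int b_l^{(q-j-1)}dW_i$. The derivatives of a nonzero function of compact support are linearly independent. Thus the $\gamma_l$ are i.i.d. centred Gaussian vectors with nonsingular covariance.

By Bessel's inequality, the Schur complement of the polynomial block in $Q_I$ dominates the Wishart matrix $\sum_l\gamma_l\gamma_l^T$. Hence $\det Q_I$ is at least a positive constant times its determinant, which has any given negative moment when $M$ is large. Now use $\|Q_I^{-1}\|\le\|Q_I\|^{d-1}/\det Q_I$. □

It follows that
$$K_k=(1+\|Q_T(1)^{-1}\|)(1+\operatorname{tr}Q_T(2))$$
is integrable. Hence $K_k=o(k)$ and $e^{CK_k}=\tilde O(1)$. For a given $T$, define
$$\Lambda_T=\operatorname{diag}(T^H,I),\quad\bar x_t=\Lambda_T^{-1}x_t,\quad\bar w_t=t^{\kappa-1}T^{-\kappa},\quad\bar S_t=T^{-\kappa}\Lambda_T^{-1}S_t\Lambda_T^{-1}.$$
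Let $\nu_t=(A\theta_f+B)Gu_t+v_t$. Gaussian tail bounds give $\max_{t\le2T}|\bar x_t|=\tilde O(1)$ and $\sup_{r\le2}|X_T(r)|=\tilde O(1)$.

LEMMA 3

*Uniformly in $0\le r\le2$, and for $0\le i\le j\le1$,*
$$\sum_{s\le rT}\bar w_s\bar x_{s-i}\bar x_{s-j}^T=\operatorname{diag}\Big(Q_T(r),\ \frac{r^\kappa}{\kappa}F_2^{\,j-i}\Gamma\Big)+\tilde O(T^{-1/2}),$$
$$\sum_{s\le rT}\bar w_s\nu_s\bar x_{s-1}^T=\tilde O(T^{-1/2}).$$
□

Proof: We first check that each error is $O(T^{-1/2})$ in $L^2$ when $rT$ is an integer. Note that $\bar w_s=O(1/T)$. For the trend block the claim follows from Lemma 1. For the stable block it follows from the geometric decay of the mean and the autocovariances. The second sum has orthogonal terms.

For a mixed entry, let $\xi$ be a normalized trend coordinate and $z$ a stable coordinate. The mean of $z$ contributes $O(1/T)$, so we may centre it. The last claim of Lemma 1 gives $\operatorname{Cov}(\xi_s,z_{s'})=O(T^{-1/2})$. By the Gaussian product formula,
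$$E\{\xi_sz_s\xi_{s'}z_{s'}\}=O(\varrho^{|s-s'|})+O(1/T)$$
for some $\varrho<1$, and likewise with indices shifted by one. Summing with the weights gives a second moment $O(1/T)$.

Each error belongs to the Gaussian chaos of degree at most two. There, every $L^p$ norm with $p<\infty$ is bounded by a constant times the $L^2$ norm, Janson (1997, Theorem 5.10). Markov's inequality with large $p$, a union bound over the grid, and the Borel–Cantelli lemma give the claim on the grid. Between grid points the right-hand sides change by $\tilde O(1/T)$. □

### One doubling of the sample

For $T\le t\le2T$ put $Z_t=(\theta_t-\theta_f)\Lambda_T$, and let $\zeta_k=Z_T$. Since $y_t-\theta_fx_{t-1}=Ae_t+\nu_t$, for $T<t\le2T$ we have $e_t=Z_{t-1}\bar x_t$ and
$$Z_t=Z_{t-1}+g\bar w_t\big(AZ_{t-1}\bar x_t-Z_{t-1}\bar x_{t-1}+\nu_t\big)\bar x_{t-1}^T\bar S_t^{-1}.\tag{11}$$
Let $Y=(Y_1,Y_2)$, with columns split like $x$, solve on $[1,2]$
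$$\dot Y_1=g(A-I)Y_1\dot Q_TQ_T^{-1},\qquad\dot Y_2=\frac{g\kappa}r(AY_2F_2-Y_2),\qquad Y(1)=\zeta_k.\tag{12}$$
Let $P_k$ be the linear map $Y(1)\mapsto Y(2)\Lambda_2$. The sequence $P_k$ is stationary and mixing. Also, $\log\|P_k^{\pm1}\|$ is at most a fixed multiple of $K_k$, and so is integrable.

LEMMA 4

*We have*
$$\max_{T\le t\le2T}|Z_t-Y(t/T)|=\tilde O(T^{-1/2})(1+|\zeta_k|).\tag{13}$$
*Moreover,*
$$\zeta_{k+1}=P_k'\zeta_k+\xi_k,\qquad\|P_k'-P_k\|+|\xi_k|=\tilde O(2^{-k/2}),\tag{14}$$
*where, for given $S_0$, the map $P'_k$ depends only on $W$, and $\xi_k$ only on $W$ and $(v_t)_{T<t\le2T}$.* □

Proof: With $Z(r)=Z_{\lfloor rT\rfloor}$, write (11) and (12) as
$$Z(r)=\zeta_k+\int_{(1,r]}d\mathcal C(s)\,Z(s-)+n(r),\qquad Y(r)=\zeta_k+\int_1^rd\mathcal C^0(s)\,Y(s).$$
Here $\mathcal C$ and $\mathcal C^0$ take values in the linear maps on matrices and vanish at $r=1$. The function $n$ is the sum of the terms containing $\nu_t$.

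By Lemmas 2 and 3, $\bar S_t^{-1}$ is within $\tilde O(T^{-1/2})$ of $\operatorname{diag}(Q_T(r),r^\kappa\Gamma/\kappa)^{-1}$ when $|t-rT|\le1$. The matrices $\bar S_t^{-1}$ decrease in $t$, so their total variation is at most $\operatorname{tr}\bar S_T^{-1}=\tilde O(1)$. Summation by parts in Lemma 3 therefore gives
$$\sup\|\mathcal C-\mathcal C^0\|+\sup|n|=\tilde O(T^{-1/2}).$$
For large $k$, the total variation of $\mathcal C$ is at most
$$C\|\bar S_T^{-1}\|\sum_{T<t\le2T}\bar w_t(|\bar x_t|^2+|\bar x_{t-1}|^2)\le CK_k.$$
The same bound holds for $\mathcal C^0$. Hence the supremum and the variation of $Y$ are $\tilde O(1)|\zeta_k|$. Now
$$Z-Y=\int d\mathcal C\,(Z-Y)(s-)+\int d(\mathcal C-\mathcal C^0)\,Y+n.$$
Integration by parts bounds the middle term by $\tilde O(T^{-1/2})|\zeta_k|$. Gronwall's inequality costs a factor $e^{CK_k}=\tilde O(1)$, and (13) follows.

For (14), apply the same estimate twice: once with $n=0$ and an arbitrary initial value, and once with initial value zero. □

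### The exponent

Write $P_{l,k}=P_{l-1}\cdots P_k$. By Furstenberg and Kesten (1960), for a stationary ergodic sequence with $\log\|P_k^{\pm1}\|$ integrable, $l^{-1}\log_2\|P_{l,0}\|$ tends almost surely to the constant
$$\gamma=\inf_qq^{-1}E\log_2\|P_{q,0}\|.$$
The matrix $2^{kH}\Psi(2^k)$ is also such a product, by scaling. This proves that the limit (6) exists.

For a mixing sequence of this kind and every $\varepsilon>0$, almost surely
$$\|P_{l,k}\|\le C\,2^{\varepsilon l+\gamma(l-k)},\qquad0\le k\le l.\tag{15}$$
To see this, choose $q$ with $E\log_2\|P_{q,0}\|\le q(\gamma+\varepsilon/2)$, and cut the product at the multiples of $q$. The logarithms of the norms of the full pieces add up to a difference of two ergodic sums. This is at most $(\gamma+\varepsilon/2)(l-k)+o(l)$, uniformly in $k$. The remaining factors, at most $2q$ in number, contribute $o(l)$.

We claim that $\gamma=\alpha^*$. The $Y_2$ part of $P_k$ is constant, and its exponent is the second term of (7). For the $Y_1$ part, put $A$ in complex triangular form. Then $P_k$ is block triangular. The diagonal block of an eigenvalue $a$ is, after transposing the row, the transition matrix of (5) with parameter $1-g(1-a)$, multiplied by $2^H$.

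The exponent is at least the largest diagonal exponent. Conversely, each block of $P_{l,0}$ is a sum of polynomially many terms. Each term consists of a bounded number of diagonal runs and off-diagonal factors. The runs obey (15) for their own blocks, and the other factors are at most $2^{o(l)}$. This proves the claim.

### The upper bound

Let $\sigma=\max\{\alpha^*,-1/2\}$ and $0<\varepsilon<1/4$. By (14),
$$\zeta_l=P_{l,0}\zeta_0+\sum_{k<l}P_{l,k+1}\big[(P_k'-P_k)\zeta_k+\xi_k\big].$$
With $z_l=2^{-(\sigma+3\varepsilon)l}|\zeta_l|$, (14) and (15) give
$$z_l\le C+C\sum_{k<l}\big(2^{(2\varepsilon-1/2)k}z_k+2^{-\varepsilon k}\big).$$
The discrete Gronwall inequality shows that $z_l$ is bounded. By (13), $\max_t|Z_t|=\tilde O(T^\sigma)$. Since $e_t=Z_{t-1}\bar x_t$ and $|\theta_t-\theta_f|\le|Z_t|$, both upper bounds of the theorem follow.

### The lower bound

We use the following part of Theorem 4.1 in Ruelle (1979).

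*Suppose that $\limsup k^{-1}\log\|P_k\|\le0$ and that $(P_{l,0}^TP_{l,0})^{1/2l}$ has a nonsingular limit. For every $c>0$ there is $\delta>0$ such that, if $\sup_ke^{ck}\|P_k''-P_k\|<\delta$, then the corresponding limit for $P''$ exists and has the same eigenvalues.*

The hypotheses hold almost surely by the multiplicative ergodic theorem. Take $P''_k=P_k$ for $k<k_0$ and $P''_k=P'_k$ for $k\ge k_0$. By (14) the theorem applies for all large $k_0$. The first $k_0$ factors are invertible, so
$$\Pi_l=P'_{l-1}\cdots P'_{k_0}\quad\text{satisfies}\quad\|\Pi_l\|=2^{(\alpha^*+o(1))l}.\tag{16}$$
Put $T_0=2^{k_0}$. By Lemmas 2 and 3, $S_{T_0}-S_0$ is positive definite for large $k_0$. Both properties depend only on $W$. We may therefore fix $k_0$ and work on the event that they hold.

Let $\mathcal G$ be generated by $W$ and $(v_t)_{t>T_0}$. We show that $\zeta_{k_0}$ is a nondegenerate Gaussian matrix given $\mathcal G$.

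Suppose first that $\Sigma_v$ is nonsingular. Given $W$, the prediction errors $y_t-\theta_{t-1}x_{t-1}$, $t\le T_0$, are an affine function of $(v_t)_{t\le T_0}$ with unit triangular linear part. They are thus jointly nondegenerate Gaussian. By (4), it suffices to show that the vectors $S_t^{-1}x_{t-1}$, $t\le T_0$, span the space. If $z$ is orthogonal to all of them, then
$$(S_{t-1}^{-1}-S_t^{-1})z=t^{\kappa-1}S_{t-1}^{-1}x_{t-1}x_{t-1}^TS_t^{-1}z=0$$
for each $t\le T_0$. Hence $(S_{T_0}-S_0)S_0^{-1}z=0$, and so $z=0$.

Suppose next that $\Sigma_v$ is singular. The determinant of the linear part of the map $\theta_{t-1}\mapsto\theta_t$ is a rational function of $S_0$. It tends to one for $S_0=sI$ as $s\to\infty$. By Fubini's theorem, for almost every $S_0$ all these maps are almost surely invertible. Fix such an $S_0$, draw $\theta_0$ from an independent standard Gaussian law, and add all of $v$ to $\mathcal G$. Then $\zeta_{k_0}$ is again nondegenerate. An almost sure conclusion in this setting holds for almost every $\theta_0$.

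In both cases $\zeta_l-\Pi_l\zeta_{k_0}$ is $\mathcal G$-measurable. Projecting on a leading left singular vector of $\Pi_l$ gives
$$\Pr\{|\zeta_l|\le l^{-2}\|\Pi_l\|\mid\mathcal G\}\le Cl^{-2},$$
with a finite $\mathcal G$-measurable $C$.

From now on let $\alpha^*>-1/2$. The Borel–Cantelli lemma, (16) and the upper bound give
$$|\zeta_k|=2^{(\alpha^*+o(1))k}.\tag{17}$$
In particular, the right-hand side of (13) is $O(T^{-\delta})|\zeta_k|$ for some $\delta>0$.

### From $\zeta_k$ to forecasts and estimates

By (13), Lemma 3 and summation by parts,
$$\sum_{T<t\le2T}\bar w_t|e_t|^2=J_k(\zeta_k)+o(|\zeta_k|^2),$$
where
$$J_k(\zeta_k)=\int_1^2r^{\kappa-1}\big(|Y_1X_T|^2+\operatorname{tr}Y_2\Gamma Y_2^T\big)\,dr.$$
If $Y_1X_T$ vanishes on an interval, then $Y_1$ is constant there by (12). It is then zero there by Lemma 2, applied to intervals with rational endpoints. Hence it is zero on $[1,2]$. This shows that the quadratic form $J_k$ is positive definite.

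The smallest eigenvalues of the forms $J_k$ are a stationary ergodic sequence of positive variables. They exceed some $c>0$ infinitely often. Since $\sum_t\bar w_t$ is bounded, $\max_{T<t\le2T}|e_t|\ge c|\zeta_k|$ for infinitely many $k$, with a new $c$. With (17) this proves equality for $e_t$.

Finally, suppose that the regressors span a constant, and let $\iota$ be the unit vector of the coordinate of order zero. The matrix $\Lambda_T$ leaves this column and the stable columns unscaled. By the same recurrence argument, it suffices to show that
$$\int_1^2(|Y_1\iota|^2+|Y_2|^2)\,dr$$
is a positive definite form in $Y(1)$. If $Y_1\iota\equiv0$, then (12) gives
$$(A-I)\,Y_1X_T\cdot(X_T^TQ_T^{-1}\iota)\equiv0.$$
The scalar factor is nonzero on some interval, because
$$\int_1^2r^{\kappa-1}(X_T^TQ_T^{-1}\iota)^2dr=\iota^T\big(Q_T(1)^{-1}-Q_T(2)^{-1}\big)\iota>0.$$
The matrix $A-I$ is invertible by Assumption 4. Thus $Y_1X_T$ vanishes on an interval, and $Y_1\equiv0$ as above. This completes the proof. □

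## C Proofs of Theorems 2 and 3 and Proposition 1

*Proof of Theorem 2.* By scaling and Lemma 2, $\det Q(T)=T^D\det Q_T(1)=T^{D+o(1)}$. Liouville's formula for (5) gives
$$\det\Psi(T)=\big(\det Q(T)/\det Q(1)\big)^{a-1}.$$
Since $\operatorname{tr}H=(D-d\kappa)/2$,
$$\|T^H\Psi(T)\|^d\ge|\det T^H\Psi(T)|=T^{D(\operatorname{Re}a-1/2)-d\kappa/2+o(1)}.$$
This is the lower bound.

For the upper bounds we use the quadratic form that is standard in least-squares theory, Lai and Wei (1982). Let $\psi$ be a column of $\Psi$, and let $V=\psi^*Q\psi$. Then
$$\dot V=(2\operatorname{Re}a-1)\,\psi^*\dot Q\psi\le(2\operatorname{Re}a-1)^+\,V\operatorname{tr}(Q^{-1}\dot Q).$$
The trace is the derivative of $\log\det Q$, so $V(T)\le T^{D(2\operatorname{Re}a-1)^++o(1)}$. On the other hand,
$$V(T)=T^\kappa(T^H\psi)^*Q_T(1)(T^H\psi)\ge T^{\kappa-o(1)}|T^H\psi(T)|^2.$$
Both upper bounds follow. □

*Proof of Theorem 3.* Here $X(r)=r^H\mathbf 1$, where $\mathbf 1$ is the vector of ones, and $Q(r)=r^\kappa r^HQ(1)r^H$. Equation (5) gives
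$$r^H\Psi(r)=r^{L_a},\qquad L_a=H-(1-a)Q(1)^{-1}\mathbf 1\mathbf 1^T.$$
So $\chi(a)$ is the largest real part of an eigenvalue of $L_a$. The last term has rank one, so $\det(\beta I-L_a)$ is affine in $a$. At $a=1$ it is $\prod_j(\beta-j)$. Differentiating $Q$ at $r=1$ gives
$$\mathbf 1\mathbf 1^T=HQ(1)+Q(1)H+\kappa Q(1).$$
Hence $L_0=-Q(1)^{-1}(H+\kappa I)Q(1)$, and at $a=0$ the determinant is $\prod_j(\beta+j+\kappa)$. This proves (8).

Now let $n\ge1$ and $0<\lambda<1$. In the closed right half-plane, the roots of $p_\lambda$ are the solutions of
$$R(\beta):=\prod_{j=0}^n\frac{\beta-j}{\beta+j+\kappa}=-\tau,\qquad\tau=\frac{1-\lambda}\lambda.$$
Zero is not a solution. For $\omega>0$, the modulus $|R(i\omega)|$ increases strictly from 0 to 1. A continuous argument of $R(i\omega)$ is
$$\Phi(\omega)=\sum_{j=0}^n(\vartheta_j+\vartheta_j'),\qquad\vartheta_j=\arctan\frac j\omega,\quad\vartheta_j'=\arctan\frac{j+\kappa}\omega.$$
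It has a negative derivative and falls from $(2n+1)\pi/2$ to 0. Let $\Phi(\omega_*)=\pi$, and define
$$\lambda_{n,\kappa}=\frac1{1+|R(i\omega_*)|}\in(\tfrac12,1).$$

At a root $i\omega$ with $\omega>0$, the value $\Phi(\omega)$ is an odd multiple of $\pi$. Then $\omega\le\omega_*$, and so $\lambda\ge\lambda_{n,\kappa}$. The polynomial $p_\lambda$ is monic, and its roots are negative at $\lambda=0$. By continuity, $\chi(\lambda)<0$ for $\lambda<\lambda_{n,\kappa}$.

At such a root, $\operatorname{Re}(R'/R)=\Phi'(\omega)<0$. The root is therefore simple, and $d\beta/d\log\tau=R/R'$ has negative real part. Since $\tau$ decreases in $\lambda$, every crossing of the imaginary axis is from left to right. A crossing occurs at $\lambda_{n,\kappa}$, so $\chi(\lambda)>0$ on $(\lambda_{n,\kappa},1)$.

For $n=1$ the crossing occurs when the linear coefficient $(1-\lambda)(2\kappa+1)-\lambda$ vanishes. For $n=2$ and $\kappa=1$,
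$$p_\lambda=\beta^3+(6-9\lambda)\beta^2+(11-9\lambda)\beta+6(1-\lambda).$$
The crossing occurs when $(6-9\lambda)(11-9\lambda)=6(1-\lambda)$, that is, when $27\lambda^2-49\lambda+20=0$. This gives the stated values.

To prove (9), evaluate the angles at $\omega_*$. The arctangent is concave and subadditive on $[0,\infty)$, and $\vartheta_0=0$. Hence
$$\frac\pi{n+1}\ge\frac{\vartheta_n+\vartheta_0'+\vartheta_n'}2\ge\vartheta_n'\ge\vartheta_j'$$
for every $j$. It follows that
$$|R(i\omega_*)|=\prod_{j=0}^n\frac{\cos\vartheta_j'}{\cos\vartheta_j}>\cos^{n+1}\frac\pi{n+1}.$$
For $n\ge2$, the bound on $\vartheta'_n$ forces $\omega_*\to\infty$ as $\kappa\to\infty$. Then $\vartheta_j\to0$ and $\vartheta_j'-\vartheta_0'\to0$, so every $\vartheta'_j$ tends to $\pi/(n+1)$. This gives the limit. For $n=1$ the limit follows from the explicit value. □

The constant in (9) is the one known from the secant condition for cyclic feedback loops, Tyson and Othmer (1978).

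*Proof of Proposition 1.* Write $\chi=2\lambda-\frac32>-\frac12$, and regard $\zeta_k$ as a column. Then $P_k=P=2^{L_\lambda}$. This matrix is diagonalizable, and both eigenvalues have modulus $2^\chi$. Hence $\|P^j\|\le C2^{\chi j}$ for all integers $j$. By (14) and (17),
$$P^{-k-1}\zeta_{k+1}-P^{-k}\zeta_k=O(2^{-\delta k})$$
for some $\delta>0$. Thus $\zeta_k=P^k(z+O(2^{-\delta k}))$ for a random vector $z$, and $z\ne0$ by (17).

In this model $\bar x_t=(1,t/T)^T+\tilde O(T^{-1/2})$. So (13) gives
$$e_t=\mathbf 1^Tt^{L_\lambda}z+o(t^\chi).$$
The leading term is not identically zero, since $J_k$ is positive definite. It is a real linear combination of $t^{\chi\pm i\omega}$, and so has the stated form. □

## References

Bray, M. and Savin, N. E. (1986), 'Rational expectations equilibria, learning, and model specification', *Econometrica* **54**, 1129–1160.

Bullard, J. (1994), 'Learning equilibria', *Journal of Economic Theory* **64**, 468–485.

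Cagan, P. (1956), The monetary dynamics of hyperinflation, *in* M. Friedman, ed., 'Studies in the quantity theory of money', University of Chicago Press, pp. 25–117.

Chan, N. H. and Wei, C. Z. (1988), 'Limiting distributions of least squares estimates of unstable autoregressive processes', *Annals of Statistics* **16**, 367–401.

Chatterji, S. and Lobato, I. (2015), 'On divergent dynamics with ordinary least squares learning', *Journal of Economic Behavior and Organization* **109**.

Christiano, L. J., Eichenbaum, M. and Johannsen, B. K. (2026), 'Slow learning'. Working paper, February.

Christopeit, N. and Massmann, M. (2018), 'Estimating structural parameters in regression models with adaptive learning', *Econometric Theory* **34**, 68–111.

Evans, G. W. and Honkapohja, S. (1994), 'Convergence of least squares learning to a non-stationary equilibrium', *Economics Letters* **46**, 131–136.

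Evans, G. W. and Honkapohja, S. (2001), *Learning and expectations in macroeconomics*, Princeton University Press.

Ferrero, G. (2007), 'Monetary policy, learning and the speed of convergence', *Journal of Economic Dynamics and Control* **31**, 3006–3041.

Fourgeaud, C., Gourieroux, C. and Pradel, J. (1986), 'Learning procedures and convergence to rationality', *Econometrica* **54**, 845–868.

Furstenberg, H. and Kesten, H. (1960), 'Products of random matrices', *Annals of Mathematical Statistics* **31**, 457–469.

Grandmont, J.-M. (1998), 'Expectations formation and stability of large socioeconomic systems', *Econometrica* **66**, 741–781.

Janson, S. (1997), *Gaussian Hilbert spaces*, Cambridge University Press.

Johansson, K. H. (1994), Convergence rate of agents' learning in macroeconomic models, Working Paper WP-94-72, IIASA, Laxenburg.

Lai, T. L. and Wei, C. Z. (1982), 'Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems', *Annals of Statistics* **10**, 154–166.

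Ljung, L. (1977), 'Analysis of recursive stochastic algorithms', *IEEE Transactions on Automatic Control* **22**, 551–575.

Marcet, A. and Sargent, T. J. (1989), 'Convergence of least squares learning mechanisms in self-referential linear stochastic models', *Journal of Economic Theory* **48**, 337–368.

Marcet, A. and Sargent, T. J. (1995), Speed of convergence of recursive least squares: learning with autoregressive moving-average perceptions, *in* A. Kirman and M. Salmon, eds, 'Learning and rationality in economics', Blackwell. Circulated in 1992.

Ruelle, D. (1979), 'Ergodic theory of differentiable dynamical systems', *Publications Mathématiques de l'IHÉS* **50**, 27–58.

Sims, C. A., Stock, J. H. and Watson, M. W. (1990), 'Inference in linear time series models with some unit roots', *Econometrica* **58**, 113–144.

Tyson, J. J. and Othmer, H. G. (1978), 'The dynamics of feedback control circuits in biochemical pathways', *Progress in Theoretical Biology* **5**, 1–62.

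Zenner, M. (1995), OLS-learning in non-stationary models with forecast feedback, SFB 303 Discussion Paper B-315, University of Bonn.
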